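# SMOOTHNESS PARAMETER ESTIMATION FOR DENSITIES WITH POWER SINGULARITIES UNDER GAUSSIAN AND OTHER ADDITIVE NOISES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian noise turns every density into an entire function, and the usual deconvolution rates are logarithmic. We show that the Besov smoothness parameter can nevertheless be estimated at a polynomial rate over infinite-dimensional classes of non-smooth densities. These densities live on a bounded interval and have $m$ separated, non-degenerate power singularities of given shapes, with unknown positions and orders. Their background and amplitudes are unknown entire functions of order at most $\rho$ and bounded type. If the bounds defining the class are large enough, the minimax risk under Gaussian noise is $n^{-1/(2+(m+1)\rho)+o(1)}$, even when the variance is only known to lie in a compact interval. A polynomial rate remains attainable under every known noise. If the entire functions are replaced by functions analytic near the interval, the minimax risk under known Gaussian noise lies between two expressions of the form $n^{-c/\log\log n}$.

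2020 *Mathematics Subject Classification.* 62G05, 62G07, 62C20, 30E05.

*Key words and phrases.* smoothness parameter estimation, density, Gaussian noise, Besov spaces, minimax rate, moments.

## 1. Introduction

The smoothness parameter of a density governs the accuracy of its linear wavelet and kernel estimators, so it is natural to try to learn it from the data. This problem was studied in [5, 6], and a related test in [4]. For a general density, the wavelet estimators recover the parameter only as a limit inferior. They are strongly consistent for piecewise-smooth densities, whose smoothness is decided by the order of the worst singularity.

Zhao and Zhuang [20] extended these results to data with an additive noise. Their noise is known, its Fourier transform decays at most polynomially, and no rate is given. Polynomial decay is also the setting of the minimax theory for locating a singularity from indirect data ([8, 12]).

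This leaves out Gaussian noise, which is the most common model of measurement error. It erases all singularities, and the known results are discouraging. Over classes of finite smoothness, the density can be estimated only at a logarithmic rate [7], even if it has compact support [11]. The rates for an unknown noise level are logarithmic too [3]. Polynomial rates are known when the density is itself about as smooth as the noise [14], and in finite-dimensional models such as finite mixtures [19].

In this paper we consider densities on $(-1,1)$ of the form
$$f=B_0+\sum_{j=1}^m w_jB_j .$$
Here $w_j$ is a power singularity such as $(x-a_j)_+^{\alpha_j}$ or $|x-a_j|^{\alpha_j}$, so jumps, kinks, cusps and poles are all allowed. The points $a_j$, the real orders $\alpha_j$ and the functions $B_j$ are unknown. Under the separation, non-degeneracy and size bounds of Definition 2.1, we prove the following.

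- Let the $B_j$ be entire of order at most $\rho$, and let the Fourier transform of the noise have modulus at least $c\exp(-C|t|^\gamma)$, $\gamma\ge1$. Then the smoothness parameter can be estimated at the rate $n^{-\kappa+o(1)}$, where
$$\kappa:=\frac{1}{2+2(1-1/\gamma)(m+1)\rho}. \tag{1}$$
The value $\gamma=\infty$ covers every known noise. For Gaussian noise, $\gamma=2$ and the variance may be unknown.
- The exponent (1) is optimal for Gaussian noise and for the other noises in Theorem 3.1(ii), once the bounds on the class are large enough.
- If the $B_j$ are only analytic near $[-1,1]$, the rate $n^{-c/\log\log n}$ is attainable under every known noise. For Gaussian noise and large enough bounds, only the constant $c$ can be improved.

To our knowledge, these are the first rates for the smoothness parameter under Gaussian noise.

The main step is Lemma 2.2. It says that a sum of power singularities with polynomial amplitudes is stably determined by essentially as many moments as it has coefficients. Its proof is a quantitative form of the determinant argument in Shidlovskii's zero lemma from transcendence theory [16]. Differential equations were used for exact moment inversion and moment vanishing in [1, 2]. Here we need both the sharp number of moments and an exponential stability bound.

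We also borrow some standard devices: minimum distance estimation with characteristic functions [9], extrapolation from low frequencies [11], moment matching for lower bounds [19], counting sign changes on adjacent intervals [13], and Gaussian-windowed kernels [17].

Section 2 contains the model, the estimator and the lemmas. The main results are in Section 3. We finish this section with notation and some classical facts.

We write $A\lesssim B$ if $A\le CB$. The positive constants $c,C$ may change from line to line, and may depend on the class and the noise. We put $\widehat h(t):=\int h(x)e^{-itx}dx$ and $\mu_k(h):=\int x^kh(x)dx$. The upper half-plane is $\mathbb H$. For an entire function $B$, let $\|B\|:=\max_{|z|\le2}|B(z)|$.

**Lemma 1.1.** (i) *Let $P$ be a polynomial of degree at most $N$. The moduli of its coefficients sum to at most $2\|P\|$, and $|P(z)|\le\max(1,|z|/2)^N\|P\|$. For an interval $I\subset[-1,1]$, $\|P\|\le C^{N+1}\int_I|P|$, where $C$ depends only on the length of $I$.*

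(ii) *Let $\Omega$ be a domain, $E\subset\Omega$ a closed disc or segment, and $E'\subset\Omega$ compact. There are $\eta\in(0,1)$ and a compact $E''\subset\Omega$ such that every $F$ holomorphic in $\Omega$ satisfies*
$$\sup_{E'}|F|\le\Big(\sup_E|F|\Big)^\eta\Big(\sup_{E''}|F|\Big)^{1-\eta}.$$

(iii) *Let $F$ be holomorphic with $|F|\le A$ on $|z-z_0|\le6r$, and let $F(z_0)\ne0$. On some circle with centre $z_0$ and radius in $[r/2,r]$, we have $|F|\ge|F(z_0)|(|F(z_0)|/A)^C$, where $C$ is absolute.*

Part (i) follows from Cauchy's estimates, the maximum principle and the Legendre expansion on $I$. Part (ii) is a consequence of the two-constants theorem [15], and (iii) of the minimum modulus theorem [10, Chapter I, Theorem 11].

## 2. Estimation of the smoothness parameter

All densities $f$ below vanish outside $(-1,1)$. For $1\le p\le\infty$, their smoothness parameter is
$$s_p^*(f):=\sup\{s>0: f\in B^s_{p,\infty}(-1,1)\},\qquad \sup\emptyset:=0 .$$
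For the densities considered here, it equals the parameter on $\mathbb R$ used in [20] when $f$ vanishes to a sufficiently high order at $\pm1$.

Fix $m\ge1$ and *shapes* $(\lambda_j^-,\lambda_j^+)\in\mathbb R^2\setminus\{0\}$, $1\le j\le m$. Given $-1=a_0<a_1<\dots<a_{m+1}=1$ and $\alpha_j>-1$, put $I_j:=(a_j,a_{j+1})$ and
$$w_j(x):=\lambda_j^\pm|x-a_j|^{\alpha_j}\ \text{ for }\pm(x-a_j)>0,\qquad \omega_j:=\lambda_j^+-\lambda_j^-e^{-i\pi\alpha_j}.$$
Note that $\omega_j=0$ exactly when $w_j$ is a polynomial, that is, when there is no singularity. For $M\ge2$ we impose
$$\min_{0\le j\le m}|I_j|\ge\frac1M,\qquad -1+\frac1M\le\alpha_j\le M,\qquad|\omega_j|\ge\frac1M. \tag{2}$$

**Definition 2.1.** Consider probability densities
$$f=B_0+\sum_{j=1}^mw_jB_j\quad\text{on }(-1,1), \tag{3}$$
where (2) holds, the $B_j$ are real on $[-1,1]$, and $|B_j(a_j)|\ge1/M$ for $1\le j\le m$.

(i) For $\rho>0$, $f\in\mathcal E(m,\rho,M)$ if all $B_j$ are entire and $|B_j(z)|\le M\exp(M|z|^\rho)$.

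(ii) $f\in\mathcal A(m,M)$ if all $B_j$ are holomorphic and bounded by $M$ on $\{z:\operatorname{dist}(z,[-1,1])<1/M\}$.

The shape $(0,1)$ with an integer order $k$ gives a jump of the $k$-th derivative, as in Corollary 3.2 of [20]. Splines with unknown knots and truncated normal densities with unknown endpoints are simple examples. Band-limited amplitudes correspond to $\rho=1$.

We observe i.i.d. copies $Y_1,\dots,Y_n$ of
$$Y=X+\varepsilon,\qquad\varepsilon=\xi+\sqrt v\,Z .$$
The variables $X,\xi,Z$ are independent. The density of $X$ is $f$, the law $\varphi$ of $\xi$ is known, $Z$ is standard normal, and $v\in[0,v_0]$ is unknown. A known noise corresponds to $v_0=0$. Put $\widehat\varphi_v(t):=\widehat\varphi(t)e^{-vt^2/2}$, and fix $t_0\in(0,1]$ with $|\widehat\varphi|\ge1/2$ on $[-t_0,t_0]$.

For $1\le\gamma\le\infty$ we use two conditions, the second only for lower bounds.

(C$_\gamma$) $|\widehat\varphi_v(t)|\ge c\exp(-C|t|^\gamma)$ for all $t$ and all $v\in[0,v_0]$. For $\gamma=\infty$, nothing is assumed.

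(D$_\gamma$) $\varphi$ is a positive $C^\infty$ density and $\int(\varphi^{(k)})^2/\varphi\le C^kk^{2k/\gamma}$ for all $k\ge2$.

The law $N(0,\sigma^2)$ satisfies both with $\gamma=2$, since the last integral equals $k!\sigma^{-2k}$. With $v_0=0$, so does the symmetric stable law of index $\gamma\in(1,2)$: use $\varphi\gtrsim(1+x^2)^{-2}$ and Plancherel's theorem. Similarly, (D$_\infty$) holds for the band-limited density proportional to $x^{-2}\sin^2x+(x+1)^{-2}\sin^2(x+1)$, which is $\gtrsim(1+x^2)^{-1}$.

Write $\theta=(f,v)$ and
$$\Phi_\theta:=\widehat\varphi_v\widehat f,\qquad\Phi_n(t):=\frac1n\sum_{l=1}^ne^{-itY_l},\qquad\|\Phi\|_*^2:=\int_{\mathbb R}\frac{|\Phi(t)|^2}{\pi(1+t^2)}dt .$$
Let $\Theta$ be the product of a nonempty class from Definition 2.1 with $[0,v_0]$. By Montel's theorem, $\Theta$ is compact for convergence of $a_j,\alpha_j,v$ and locally uniform convergence of $B_j$. The map $\theta\mapsto f\in L^1$ is continuous, and hence so is $\theta\mapsto\Phi_\theta$.

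Our estimator $\theta_n=(f_n,v_n)$ is a measurable minimizer of $\|\Phi_n-\Phi_\theta\|_*$ over $\Theta$, and $\widehat{s}_{p,n}:=s_p^*(f_n)$. Since $E\|\Phi_n-\Phi_\theta\|_*^2\le1/n$,
$$E\|\Phi_{\theta_n}-\Phi_\theta\|_*^2\le4/n. \tag{4}$$

**Lemma 2.1.** *Let $f$ belong to a class of Definition 2.1. Then*
$$s_p^*(f)=\max\Big\{0,\ \min_j\alpha_j+\frac1p\Big\}.$$
*Among all these classes, $\Phi_\theta$ determines $v,m,a_j,\alpha_j$. For given shapes, it also determines the $B_j$.*

*Proof.* Let $\alpha_j+1/p>0$, and let $r>\alpha_j+1$ be an integer. By homogeneity, the $r$-th difference of $w_j$ with step $t$ has $L^p(\mathbb R)$ norm $ct^{\alpha_j+1/p}$. Here $c$ is finite, and it is positive because $w_j$ is not a polynomial. Thus $w_j\in B^s_{p,\infty}$ near $a_j$ if and only if $s\le\alpha_j+1/p$. If $\alpha_j+1/p\le0$, then $w_j$ is not locally in $L^p$ for $p<\infty$, and is not continuous for $p=\infty$. Near $a_j$, the functions $B_j$, $1/B_j$ and the other terms of (3) are smooth. The formula follows.

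Since $\widehat\varphi\neq0$ near $0$, $\Phi_\theta$ determines the entire function $e^{-vt^2/2}\widehat f(t)$. A compactly supported law has no non-degenerate Gaussian factor, so $v$ and $f$ are determined. Let $f^{[j]}$ be the continuation of $f|_{I_j}$ to the part of $\mathbb H$ near $[-1,1]$. Then
$$f^{[j]}-f^{[j-1]}=\omega_j(z-a_j)^{\alpha_j}B_j(z). \tag{5}$$
So the $a_j$ are the points where $f$ is not analytic. The identity (5) then gives $\alpha_j$ and $B_j$ for $j\ge1$, and (3) gives $B_0$. □

The next lemma concerns the linearized problem. The logarithms come from differentiating with respect to $\alpha_j$.

**Lemma 2.2.** *Assume* (2) *and let $1\le N'\le N$. Let $Q_0,\dots,Q_m$ be polynomials of degree at most $N$, and $S_1,\dots,S_m$ polynomials of degree at most $N'$. Let*
$$h=Q_0+\sum_{j=1}^mw_j\,(Q_j+S_j\log|x-a_j|)\quad\text{on }(-1,1), \tag{6}$$
*and $h=0$ elsewhere. Then, with $K:=(m+1)N+mN'+4(m+1)^3$,*
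$$\max_j\{\|Q_j\|,\|S_j\|\}\le C^N\max_{0\le k\le K}|\mu_k(h)|,$$
*where $C$ depends only on $m$, $M$ and the shapes.*

*Proof.* Suppose not. Then there is a sequence of such data, indexed by $\nu\in\mathbb N$, for which the left side equals $1$ and
$$\max_{k\le K}|\mu_k(h)|\le e^{-\Lambda},\qquad\Lambda:=\nu N.$$
We suppress $\nu$ and take all limits along a fixed free ultrafilter. In particular, $a_j$ and $\alpha_j$ converge.

Call a sequence of numbers $x$ *moderate* if $\lim\Lambda^{-1}\log|x|\le0$, and *negligible* if this limit is negative, possibly $-\infty$. A moderate sequence that is not negligible has a moderate reciprocal. Holomorphic functions on a domain are moderate (negligible) if their supremum on each compact subset is so. We write $F\approx G$ if $F-G$ is negligible.

Both properties pass to derivatives. By Lemma 1.1(i), polynomials of degree $O(N)$ with moderate norm are moderate on $\mathbb C$. We use two further facts.

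(a) A relation $F\approx G$ on a fixed disc persists under analytic continuation along a fixed path, as long as both sides stay moderate. This follows from Lemma 1.1(ii).

(b) If $F$ is moderate and not negligible on $\mathbb H$, then $1/F$ is moderate on circles $\Gamma$ that lie in a fixed compact subset of $\mathbb H$ and enclose a fixed disc. To see this, apply Lemma 1.1(iii) with $r=1/10$, taking for $z_0$ a maximum point of $|F|$ on $|z-i|\le1/100$. By the maximum principle and (a), it follows that a product of two such functions is not negligible.

*Step 1: an approximate differential equation.* Put $\Pi(z):=(z^2-1)\prod_{j=1}^m(z-a_j)$ and $D:=\Pi\,d/dz$. On $\mathbb H$, with principal branches, define $u_0:=Q_0$ and
$$u_j:=(z-a_j)^{\alpha_j}\big(Q_j+S_j\log(z-a_j)\big),\qquad u_j^*:=(z-a_j)^{\alpha_j}S_j .$$
Applying $D^l$ to these functions replaces $Q_j,S_j$ by moderate polynomials $Q_{j,l},S_{j,l}$. Indeed, $Q_{0,l+1}=\Pi Q_{0,l}'$, and for $j\ge1$,
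$$Q_{j,l+1}=\Pi Q_{j,l}'+\frac{\Pi}{z-a_j}(\alpha_jQ_{j,l}+S_{j,l}),\qquad S_{j,l+1}=\Pi S_{j,l}'+\frac{\Pi}{z-a_j}\alpha_jS_{j,l}.$$
Their degrees are at most $N+l(m+1)$ and $N'+l(m+1)$, respectively.

Consider the rows $\mathbf r_l:=(Q_{0,l},\dots,Q_{m,l},S_{1,l},\dots,S_{m,l})$. Let $k$ be the least integer such that all minors of size $k+1$ of $\mathbf r_0,\dots,\mathbf r_k$ are negligible. There are $2m+1$ columns and $\mathbf r_0$ is not negligible, so $1\le k\le2m+1$.

Choose $k$ columns on which the minor of $\mathbf r_0,\dots,\mathbf r_{k-1}$ is not negligible. Let $\ell_l$ be $(-1)^l$ times the minor of $\mathbf r_0,\dots,\mathbf r_k$ on these columns with $\mathbf r_l$ omitted. Each entry of $\sum_l\ell_l\mathbf r_l$ is zero or, up to sign, a minor of size $k+1$. Hence
$$\sum_{l=0}^k\ell_l\mathbf r_l\approx0,\qquad\ell_k\not\approx0,\qquad\deg\ell_l\le K':=(m+1)N+mN'+(2m+1)^2(m+1). \tag{7}$$
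So $\mathcal L:=\sum_{l=0}^k\ell_lD^l$ satisfies $\mathcal Lu_j\approx0$ and $\mathcal Lu_j^*\approx0$ for all $j$.

*Step 2: the Cauchy transform satisfies the same equation.* Let $h_l$ be the function (6) formed with $Q_{j,l},S_{j,l}$, and put
$$R_l(z):=\int\frac{h_l(x)}{z-x}dx,\qquad R:=R_0.$$
Away from the zeros of $\Pi$ we have $h_{l+1}=\Pi h_l'$. At these zeros $\Pi h_l$ tends to $0$, because $\alpha_j>-1$. Thus for smooth $\phi$,
$$\int\phi\,h_{l+1}=-\int(\Pi\phi)'h_l. \tag{8}$$
Since $K\ge K'+(2m+1)(m+1)$, this shows that $\max_{r\le K'}|\mu_r(h_l)|$ is negligible for $l\le k$. Using (8) for the first identity, we also have
$$DR_l-R_{l+1}=-\int h_l(x)\,\partial_x\frac{\Pi(z)-\Pi(x)}{z-x}dx,$$
$$\ell_lR_l-\int\frac{\ell_l(x)h_l(x)}{z-x}dx=\int h_l(x)\frac{\ell_l(z)-\ell_l(x)}{z-x}dx .$$
On each right side, $h_l$ is integrated against a polynomial in $x$ of degree at most $K'$ with moderate coefficients. Both right sides are therefore negligible. By (7), the $L^1$ norm of $\sum_l\ell_lh_l$ is negligible as well. Consequently
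$$\mathcal LR\approx\sum_l\ell_lR_l\approx0\quad\text{on }\mathbb H.$$

*Step 3: variation of constants.* The matrix with rows $(D^lu_j,D^lu_j^*)$, $l<k$, is obtained from $\mathbf r_0,\dots,\mathbf r_{k-1}$ by right multiplication with a matrix that is locally bounded on $\mathbb H$ together with its inverse. By the Cauchy–Binet formula, there are $y_1,\dots,y_k$ among the $u_j,u_j^*$ such that $W:=\det(D^ly_r)_{l<k,\,r\le k}$ is not negligible.

Define meromorphic functions $c_r$ by
$$\sum_rc_rD^ly_r=D^lR,\qquad0\le l<k, \tag{9}$$
and put $E:=D^kR-\sum_rc_rD^ky_r$. Take the circles $\Gamma$ given by (b) for $\ell_kW$. On $\Gamma$ the $c_r$ are moderate, and the identity $\ell_kE=\mathcal LR-\sum_rc_r\mathcal Ly_r$ shows that $E$ is negligible.

Applying $D$ to (9), we find that $\sum_r(Dc_r)D^ly_r$ equals $0$ for $l<k-1$ and equals $E$ for $l=k-1$. By Cramer's rule, each $c_r'$ is negligible on $\Gamma$. Let $b_r$ be the value of $c_r$ at one point of $\Gamma$. Then $R-\sum_rb_ry_r$ is negligible on $\Gamma$. By the maximum principle and (a),
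$$R\approx\sum_rb_ry_r\quad\text{on }\mathbb H, \tag{10}$$
with moderate constants $b_r$.

*Step 4: continuation around the singular points.* The restriction of $h$ to $I_r$ continues to $\mathbb H$ as
$$H_r=u_0+\sum_{1\le j\le r}\lambda_j^+u_j+\sum_{j>r}\lambda_j^-e^{-i\pi\alpha_j}(u_j-i\pi u_j^*).$$
Pushing the path of integration downwards shows that $R$ continues from $\mathbb H$ across $I_r$, stays moderate, and becomes $R-2\pi iH_r$ below $I_r$.

Continue (10) along a small circle around $1$. The right side returns to itself and the left side changes by $\pm2\pi iH_m$. So $H_m\approx0$. A circle around $-1$ gives $H_0\approx0$.

Now fix $j\ge1$, put $\zeta:=e^{2\pi i\alpha_j}$, and let $\mathcal T$ denote continuation once around $a_j$. As $(\lambda_j^-,\lambda_j^+)\ne0$, one of $H_0,H_m$ equals $by$ plus a function holomorphic at $a_j$. Here $|b|$ is a fixed positive number, and $y$ is $u_j$ or $u_j-i\pi u_j^*$. We have $\mathcal Ty=\zeta(y+2\pi iu_j^*)$ and $\mathcal Tu_j^*=\zeta u_j^*$. Applying first $\mathcal T-1$ and then $\mathcal T-\zeta$ gives
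$$(\zeta-1)y+2\pi i\zeta u_j^*\approx0,\qquad(\zeta-1)u_j^*\approx0 .$$
If $\zeta-1$ is not negligible, then $u_j^*\approx0$ and $u_j\approx0$. If it is negligible, the first relation gives $u_j^*\approx0$. In that case $\alpha_j$ differs negligibly from an integer $k_j\ge0$, so $u_j\approx(z-a_j)^{k_j}Q_j$.

In both cases $u_j^*\approx0$, and $u_j$ differs negligibly from a moderate polynomial. By (10) and (a), $R\approx P$ on $\mathbb C\setminus[-1,1]$ for a moderate polynomial $P$. Continuing this relation across $I_r$ gives $H_r\approx0$ for every $r$. Since $H_j-H_{j-1}\approx\omega_ju_j$, all $u_j$ with $j\ge1$ are negligible, and then so is $u_0$.

Therefore all $Q_j,S_j$ are negligible on $\mathbb H$, and by (a) on $\mathbb C$. This contradicts the normalization. □

We now pass to the nonlinear problem. For $\theta,\tilde\theta\in\Theta$, put
$$d_0(\theta,\tilde\theta):=|v-\tilde v|+\sum_{j=1}^m\big(|a_j-\tilde a_j|+|\alpha_j-\tilde\alpha_j|\big).$$

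**Lemma 2.3.** *Assume* (C$_\gamma$)*, and let $\kappa$ be given by* (1)*. For each $\kappa'\in(0,\kappa)$ there is $C$ such that*
$$d_0(\theta,\tilde\theta)\le C\|\Phi_\theta-\Phi_{\tilde\theta}\|_*^{2\kappa'}\qquad\text{for all }\theta,\tilde\theta\in\mathcal E(m,\rho,M)\times[0,v_0].$$

*Proof.* *Step 1: linearization.* On $(-1,1)$, the second primitive of $f$ is
$$F(x):=\int_{-1}^x(x-y)f(y)dy=A_0(x)+\sum_{j=1}^mw_j(x)(x-a_j)^2A_j(x).$$
Here $A_0''=B_0$, the values $A_0(0),A_0'(0)$ are uniformly bounded, and
$$A_j(z)=\int_0^1(1-u)u^{\alpha_j}B_j(a_j+u(z-a_j))du,\qquad j\ge1 .$$
All $A_j$ are entire and bounded by $C\exp(C|z|^\rho)$, and $|A_j(a_j)|\ge c$ for $j\ge1$.

Write $\Delta v=v-\tilde v$, $\Delta A_j=A_j-\tilde A_j$, and so on. By symmetry, assume $\Delta v\ge0$. Put
$$d:=d_0(\theta,\tilde\theta)+\sum_{j=0}^m\|\Delta A_j\|,\qquad L:=\log(1/d).$$
We prove the inequality with $d$ in place of $d_0$. By compactness and Lemma 2.1, it holds when $d$ is bounded away from $0$. So let $d\to0$, $d>0$. All $o(1)$ terms below are uniform in $\theta,\tilde\theta$.

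The derivatives of $w_j(x)(x-a_j)^2$ with respect to $(a_j,\alpha_j)$ are bounded in $L^1(-1,1)$ up to order two. By Taylor's formula,
$$\Big\|F-\tilde F+\frac{\Delta v}2f-h\Big\|_{L^1(-1,1)}\lesssim d^2, \tag{11}$$
where $h$ has the form (6) with the entire functions
$$Q_0=\frac{\Delta v}2B_0+\Delta A_0,\qquad S_j=\Delta\alpha_j\,(z-a_j)^2A_j,$$
$$Q_j=\frac{\Delta v}2B_j-(\alpha_j+2)\Delta a_j\,(z-a_j)A_j+(z-a_j)^2\Delta A_j .$$
The value $Q_1(a_1)$ controls $\Delta v$. Then $Q_j'(a_j)$ controls $\Delta a_j$, and the values of $Q_j$ on $|z|=2$ control $\|\Delta A_j\|$. Finally, $S_j''(a_j)$ controls $\Delta\alpha_j$. Hence $\max_j\{\|Q_j\|,\|S_j\|\}\gtrsim d$.

*Step 2: one moment is large.* An entire function bounded by $C\exp(C|z|^\rho)$ differs from its Taylor polynomial of degree $N$ by at most $C^NN^{-N/\rho}$ in the norm $\|\cdot\|$. This is Cauchy's estimate on $|z|=N^{1/\rho}$, and it applies to $Q_j$ and to $S_j/d$.

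Fix $\eta\in(0,1)$. Truncate the $Q_j$ at degree $N$ and the $S_j$ at degree $N'$, where
$$N:=\Big\lceil\frac{(1+\eta)\rho L}{\log L}\Big\rceil,\qquad N':=\Big\lceil\frac{\eta\rho L}{\log L}\Big\rceil.$$
All truncation errors are at most $d^{1+\eta+o(1)}$, while $C^N=d^{o(1)}$. By Lemma 2.2 and (11), there is $k\le K$ with
$$\Big|\int_{-1}^1x^k\Big(F-\tilde F+\frac{\Delta v}2f\Big)dx\Big|\ge d^{1+o(1)}. \tag{12}$$
Here $K=(\beta+o(1))L/\log L$ and $\beta:=\rho\,(m+1+(2m+1)\eta)$.

Let $\tilde X$ have density $\tilde f$, and put $m_l:=E(X+\sqrt{\Delta v}Z)^l-E\tilde X^l$. The polynomial
$$\Psi(x):=\frac{x^{k+2}}{(k+1)(k+2)}-\frac x{k+1}+\frac1{k+2}$$
satisfies $\Psi''=x^k$ and $\Psi(1)=\Psi'(1)=0$. So $\int f\Psi=\int_{-1}^1x^kF$, and likewise for $\tilde f$. Moreover, for $|x|\le1$,
$$E\Psi(x+\sqrt{\Delta v}Z)=\sum_{l\ge0}\frac{(\Delta v/2)^l}{l!}\Psi^{(2l)}(x)=\Psi(x)+\frac{\Delta v}2x^k+O(d^2K^2).$$
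Thus the left side of (12) is at most $|m_{k+2}|+|m_1|+O(d^2K^2)$, and
$$\max_{l\le K+2}|m_l|\ge d^{1+o(1)}. \tag{13}$$

*Step 3: from moments to frequencies.* We have $\Phi_\theta-\Phi_{\tilde\theta}=\widehat\varphi_{\tilde v}\,G$, where $G(t)=\sum_lm_l(-it)^l/l!$. Take $\tau\in[0,1/\gamma)$ if $\gamma<\infty$, and $\tau=0$ if $\gamma=\infty$. Put $T:=t_0L^\tau$. By (C$_\gamma$) or the choice of $t_0$,
$$|\widehat\varphi_{\tilde v}(t)|/(1+|t|)\ge d^{o(1)}\quad\text{for }|t|\le T. \tag{14}$$

Let $J:=\lceil AL/\log L\rceil$ with $A:=\beta+2/(1-\tau)$, and let $G_J$ be the Taylor polynomial of $G$ of degree $J-1$. Since $E|X+\sqrt{\Delta v}Z|^J\le(1+\sqrt{dJ})^J\le2^J$,
$$\sup_{|t|\le T}|G-G_J|\le2(2T)^J/J!=d^{2+(1-\tau)\beta+o(1)} .$$
For small $d$ we have $T\le K+2<J$. By (13), the polynomial $u\mapsto G_J(Tu)$ has a coefficient of modulus at least
$$d^{1+o(1)}\big(T/(K+2)\big)^{K+2}=d^{1+(1-\tau)\beta+o(1)}.$$
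As $C^J=d^{o(1)}$, Lemma 1.1(i) gives the same lower bound for its $L^1(-1,1)$ norm. The remainder $G-G_J$ is of smaller order. Together with (14), this yields
$$\|\Phi_\theta-\Phi_{\tilde\theta}\|_*\ge d^{1+(1-\tau)\beta+o(1)}.$$
As $\eta\to0$ and $\tau\to1/\gamma$, the number $1+(1-\tau)\beta$ tends to $1/(2\kappa)$. This proves the lemma. □

The last lemma provides the densities for both lower bounds.

**Lemma 2.4.** *Let $\gamma=1$, or assume* (D$_\gamma$)*. There is $M_0$, depending only on $m$ and the shapes, with the following property. Let $M\ge M_0$, let $C_1$ be a sufficiently large constant, and put*
$$\delta:=C_1^{-N}N^{-N/\rho}\ \text{ for }\mathcal E(m,\rho,M),\qquad\delta:=C_1^{-N}\ \text{ for }\mathcal A(m,M).$$
*For all large $N$, the class contains $f,\tilde f$ with $s_p^*(\tilde f)-s_p^*(f)=\delta$ for every $p$, and*
$$\chi^2:=\int\frac{(\tilde f*\varphi-f*\varphi)^2}{f*\varphi}\le C^N\delta^2N^{-2(1-1/\gamma)(m+1)N}. \tag{15}$$

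*Proof.* Take equally spaced $a_j$. Choose $k_j\in\{0,1\}$ such that $\omega_j\ne0$ for $\alpha_j=k_j$. Let $w_{j,\delta}$ be the singularity of order $k_j+\delta$, and put
$$f_\delta:=c_\delta+b\sum_jw_{j,\delta}\quad\text{on }(-1,1).$$
Here $c_\delta$ makes the integral equal to $1$, and $b>0$ is so small that $1/4\le f_\delta\le1$ for $0\le\delta\le1$. Then $\|f_\delta-f_0\|_{L^2}\lesssim\delta$.

Let $K:=(m+1)N$, and let $\Pi$ be as in the proof of Lemma 2.2. Consider the $K$-dimensional space of functions $q=\Pi^2g$ on $(-1,1)$, where $g$ equals a polynomial $g_j$ of degree less than $N$ on each $I_j$. Such a $q$ has at most $(m+1)(N-1)+m=K-1$ sign changes. So there is a monic polynomial $P$ of degree less than $K$, with all zeros in $[-1,1]$, such that $Pq$ has constant sign. As $|P\Pi^2|\ge1$ on $|z|=2$, Lemma 1.1(i) gives
$$\|g_j\|\le\|P\Pi^2g_j\|\le C^N\Big|\int Pq\Big|\le C^N2^K\max_{k<K}|\mu_k(q)| .$$
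Hence $q\mapsto(\mu_k(q))_{k<K}$ is a bijection. Choose $q$ with the same first $K$ moments as $f_\delta-f_0$. Then $\int q=0$ and $\|g_j\|\le C^N\delta$.

We have
$$(x-a_j)^{2-k_j}w_{j,0}=(x-a_j)^2\big((-1)^{k_j}\lambda_j^-+\omega_j1_{\{x>a_j\}}\big).$$
It follows that $q=q_0+\sum_jw_{j,0}q_j$, with polynomials $q_j$ of degree $N+O(1)$ and $\|q_j\|\le C^N\delta$. For large $C_1$ this gives $\|q_j\|\le2^{-N}$. With the first choice of $\delta$, the inequality $r^N\le(N/\rho)^{N/\rho}e^{r^\rho}$ also gives $|q_j(z)|\le2^{-N}e^{|z|^\rho}$.

So for large $N$ and $M_0$, both $f:=f_0+q$ and $\tilde f:=f_\delta$ lie in the class, and $f\ge1/8$ on $(-1,1)$. By Lemma 2.1, their smoothness parameters differ by $\delta$.

Let $h:=\tilde f-f$, so that $\|h\|_{L^2}\le C^N\delta$. The Cauchy–Schwarz inequality gives $\chi^2\le\int h^2/f$, which is (15) for $\gamma=1$.

Otherwise, let $H$ be the $K$-fold primitive of $h$ starting from $-1$. The first $K$ moments of $h$ vanish, so $H$ is supported in $[-1,1]$. Also $|H|\le2^K\|h\|_{L^1}/(K-1)!$. By the Cauchy–Schwarz inequality again,
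$$(h*\varphi)^2=(H*\varphi^{(K)})^2\le(f*\varphi)\Big(\frac{H^2}f*\frac{(\varphi^{(K)})^2}\varphi\Big).$$
Dividing by $f*\varphi$, integrating and using (D$_\gamma$), we obtain $\chi^2\le C^N\delta^2K^{-2K+2K/\gamma}$. This implies (15). □

## 3. Main results and proofs

The first theorem determines the exponent of the minimax risk when the $B_j$ are entire.

**Theorem 3.1.** *Let $\Theta=\mathcal E(m,\rho,M)\times[0,v_0]$ and $1\le p,\gamma\le\infty$. Assume* (C$_\gamma$)*, and let*
$$\kappa=\frac1{2+2(1-1/\gamma)(m+1)\rho}.$$

(i) *The minimum distance estimator satisfies*
$$\sup_{\theta\in\Theta}E|\widehat s_{p,n}-s_p^*(f)|\le\sup_{\theta\in\Theta}E\,d_0(\theta_n,\theta)\le n^{-\kappa+o(1)} .$$

(ii) *Suppose also that $M\ge M_0$, and that either $\gamma=1$ or* (D$_\gamma$) *holds. Then*
$$\inf_{\widehat s}\sup_{\theta\in\Theta}E|\widehat s-s_p^*(f)|=n^{-\kappa+o(1)},$$
*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

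*Proof.* The first inequality in (i) follows from Lemma 2.1. For every $\kappa'\in(0,\kappa)$, Lemma 2.3, Jensen's inequality and (4) give $E\,d_0(\theta_n,\theta)\lesssim n^{-\kappa'}$ uniformly in $\theta$. This proves (i).

For (ii), take $v=0$ and the densities of Lemma 2.4. The right side of (15) is at most $C^NN^{-N/(\rho\kappa)}$. Let $N$ be the least integer for which this is at most $1/n$. Then $N\log N=(\rho\kappa+o(1))\log n$, so $\delta=n^{-\kappa+o(1)}$.

Let $P,\tilde P$ be the two laws of the sample. They satisfy $1+\chi^2(\tilde P,P)\le(1+1/n)^n\le e$. By [18, Section 2.4],
$$\int\min(dP,d\tilde P)\ge\frac1{2(1+\chi^2(\tilde P,P))}\ge\frac1{2e}.$$
The sum of the risks of any estimator at $f$ and $\tilde f$ is at least $\delta\int\min(dP,d\tilde P)$. So one of them is at least $\delta/(4e)$. □

Taking $\varphi=N(0,\sigma_0^2)$ and $v_0=\sigma_1^2-\sigma_0^2$ gives the Gaussian case.

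**Corollary 3.1.** *Let $\varepsilon\sim N(0,\sigma^2)$ with $0<\sigma_0\le\sigma\le\sigma_1$, and let $M\ge M_0$. Whether $\sigma$ is known or not, the minimax risk for $s_p^*$ over $\mathcal E(m,\rho,M)$ is*
$$n^{-\frac1{2+(m+1)\rho}+o(1)} .$$

For example, one singularity with band-limited background and amplitude gives the exponent $1/4$. For each fixed density, the rate can be reached without knowing the class.

**Corollary 3.2.** *Let the noise be known and satisfy* (C$_\gamma$)*, or be centred Gaussian with an arbitrary unknown variance, in which case put $\gamma=2$. There are estimators $\tilde m_n$ and $\tilde s_{p,n}$ with the following property. Let $f$ be any density* (3) *with $m\ge1$, rational shapes, $\omega_jB_j(a_j)\neq0$ for $j\ge1$, and real entire $B_j$ of order at most $\rho\in[0,\infty)$. Then almost surely $\tilde m_n=m$ for all large $n$, and*
$$|\tilde s_{p,n}-s_p^*(f)|\le n^{-\kappa+o(1)} .$$

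*Proof.* Enumerate the sets $\mathcal E(m,\rho,M)\times[0,v_0]$ with integer $m,M$, rational $\rho>0$ and rational shapes. For a known noise take $v_0=0$. In the Gaussian case take $\xi=0$ and $v_0=M$. Let $\mathcal G_1,\mathcal G_2,\dots$ be their compact images under $\theta\mapsto\Phi_\theta$.

Let $\mathcal K_0$ be the closed $\|\cdot\|_*$-ball with centre $\Phi_n$ and radius $n^{-1/2}\log n$. For $l=1,\dots,n$, put $\mathcal K_l:=\mathcal K_{l-1}\cap\mathcal G_l$ if this set is nonempty, and $\mathcal K_l:=\mathcal K_{l-1}$ otherwise. If some intersection was nonempty, choose measurably a point of $\mathcal K_n$ nearest to $\Phi_n$. By Lemma 2.1 it determines values $\tilde m_n$ and $\tilde s_{p,n}$. Otherwise set both equal to $0$.

The bounded differences inequality gives $P\{\sqrt n\|\Phi_n-\Phi_\theta\|_*>1+x\}\le e^{-x^2/2}$. By the Borel–Cantelli lemma, almost surely $\Phi_\theta\in\mathcal K_0$ for all large $n$.

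Fix a rational $\rho'>\rho$, and an index $l$ whose class has order $\rho'$ and contains $\theta$. For large $n$, the ball $\mathcal K_0$ misses those of $\mathcal G_1,\dots,\mathcal G_l$ that do not contain $\Phi_\theta$. By induction, $\Phi_\theta\in\mathcal K_{l-1}$, and so $\mathcal K_n\subset\mathcal G_l$. Hence $\tilde m_n=m$, and the chosen point is within $2n^{-1/2}\log n$ of $\Phi_\theta$. Apply Lemma 2.3 in this class, and let $\rho'$ decrease to $\rho$. □

When the $B_j$ are only analytic near the interval, the rate under Gaussian noise is no longer polynomial. It is still faster than every power of $1/\log n$.

**Theorem 3.2.** *Let $\Theta=\mathcal A(m,M)\times\{0\}$ and $1\le p\le\infty$. For every known noise law there is $c>0$ such that, for large $n$,*
$$\sup_{\theta\in\Theta}E|\widehat s_{p,n}-s_p^*(f)|\le n^{-c/\log\log n}.$$
*If $M\ge M_0$ and* (D$_\gamma$) *holds for some $\gamma>1$, as it does for Gaussian noise, then for large $n$,*
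$$\inf_{\widehat s}\sup_{\theta\in\Theta}E|\widehat s-s_p^*(f)|\ge n^{-C/\log\log n}.$$

*Proof.* For the lower bound, the right side of (15) is at most $1/n$ when $N=\lceil A\log n/\log\log n\rceil$ and $A$ is large. As in Theorem 3.1, the minimax risk is then at least $C_1^{-N}/(4e)$.

For the upper bound, (4) shows that $\|\Phi_{\theta_n}-\Phi_\theta\|_*\le n^{-1/4}$ with probability at least $1-4n^{-1/2}$. Let $J$ be the largest integer with $J!\le n^{1/4}$, which is of order $\log n/\log\log n$. Since the loss is bounded, it suffices to prove that
$$\|\Phi_\theta-\Phi_{\tilde\theta}\|_*\le n^{-1/4}\quad\text{implies}\quad\max_j|\alpha_j-\tilde\alpha_j|\lesssim e^{-cJ}.$$
By compactness and Lemma 2.1, $\max_j|a_j-\tilde a_j|\to0$ uniformly over such pairs.

Put $h:=f-\tilde f$, and let $G_J$ be the Taylor polynomial of $\widehat h$ of degree $J-1$. We have $|\widehat h(t)-G_J(t)|\le2|t|^J/J!$ for real $t$, so $\int_{-t_0}^{t_0}|G_J|\lesssim1/J!$. By Lemma 1.1(i), $|\widehat h(t)|\le C^J(1+|t|)^J/J!$. Hence
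$$|\widehat h(t)|\le e^{-J}\quad\text{for }|t|\le2T,$$
where $T:=c_0J$ and $c_0>0$ is small.

Consider the kernel $k_T(y):=e^{-Ty^2}\sin(Ty)/(\pi y)$. Its Fourier transform is the convolution of $1_{[-T,T]}$ with the $N(0,2T)$ density. So $0\le\widehat k_T\le1$ and $\int_{|t|>2T}\widehat k_T\lesssim Te^{-T/4}$. As $|\widehat h|\le2$, Fourier inversion gives $|h*k_T|\lesssim e^{-cJ}$.

Let $x$ lie in the middle third of some $I_j$, and put $r:=1/(8M)$. For large $n$, $h$ extends to a uniformly bounded holomorphic function near $|z-x|\le r$. In $\int h(x-y)k_T(y)dy$, the part $|y|>r$ contributes $O(e^{-Tr^2})$. In the remaining part, move the path to the upper semicircle $|y|=r$, split the sine into two exponentials, and move the term with $e^{-iTy}$ to the lower semicircle. The residue at $0$ contributes $h(x)$. On the respective semicircles, $|e^{\pm iTy-Ty^2}|\le e^{-Tr^2}$. Therefore $h*k_T(x)=h(x)+O(e^{-Tr^2})$, and $|h|\lesssim e^{-cJ}$ on all these middle thirds.

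By Cauchy's estimates there is a fixed $r'\in(0,r)$ such that, for large $n$, $|B_j|,|\tilde B_j|\ge1/(2M)$ on $|z-a_j|\le r'$, and $|a_j-\tilde a_j|<r'/4$. Let $U_j,\tilde U_j$ be the functions (5) for $f,\tilde f$. Then
$$U_j-\tilde U_j=(f^{[j]}-\tilde f^{[j]})-(f^{[j-1]}-\tilde f^{[j-1]}).$$
Apply Lemma 1.1(ii) to each bracket along a chain of boundedly many discs of fixed radius. The chain starts at the corresponding middle third, passes through $\mathbb H$ to $a_j+ir'$, and goes once around the circle $|z-a_j|=r'$.

Along this circle we obtain $|U_j-\tilde U_j|\lesssim e^{-cJ}$, while $|U_j|\gtrsim1$. Thus a continuous branch of $\log(\tilde U_j/U_j)$ is $O(e^{-cJ})$ along the circle. Its increment equals $2\pi i(\tilde\alpha_j-\alpha_j)$, which completes the proof. □

**Remark 3.1.** The noise condition of [20] implies (C$_1$). In that case Theorem 3.1 gives the rate $n^{-1/2+o(1)}$ for all $m$ and $\rho$. For Gaussian noise, every additional singularity lowers the exponent, although the singularities are separated and $s_p^*$ depends only on the worst one. The reason is visible in Lemma 2.4: all the $B_j$ can be used together to cancel the moments created by a change of the orders.

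The consistency results in [5, 20] need only finitely many derivatives of the pieces, so they apply to more densities than our rates do. Theorem 3.2 shows that a strong assumption is needed for a polynomial rate under Gaussian noise, since analyticity is not sufficient. We have not determined the factor $n^{o(1)}$ in Theorem 3.1 or the best constant in Theorem 3.2, and we make no claim about the cost of computing the estimators.
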